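# Separation and Counting Determine the Size of Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many threshold units does a layered net need in order to store a given function on $N$ points? Baum showed that about $N/d$ units suffice for a dichotomy of points in general position in $d$ dimensions. He identified two obstacles to using fewer: the first layer must separate differently labeled points, and there must be enough nets for all the functions. We prove that these are asymptotically the only obstacles. If $\sigma$ hyperplanes separate the differently labeled points of any $N$-point set, in any dimension and any position, then $\sigma+(1+o(1))\sqrt{8N/\log_2N}$ units in three hidden layers realize the dichotomy. For $e$ output bits the second term becomes $\sqrt{8Ne/\log_2(N/e)}$. The sum is asymptotically optimal, constants included, among nets of all depths. For binary vectors in any dimension, and for random vectors in any fixed dimension at least four, the second term alone suffices and is attained with two hidden layers. This gives a sharp answer to a question of Baum. In general position, $(1+o(1))N/d$ units in two hidden layers realize $o(N/d^2)$ dichotomies at once.

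## 1. INTRODUCTION

The storage capacity of threshold nets has been studied since Cover (1965) counted the dichotomies realizable by a single unit. Baum (1988, Theorem 1) showed that one hidden layer of about $N/d$ units realizes every dichotomy of $N$ points in general position in $\mathbb R^d$. For certain sets no smaller net will do, because $N/d$ hyperplanes are needed just to tell the positive points from the negative ones. Many sets can be separated far more cheaply, and for these his counting argument demands only on the order of $\sqrt{N/\log N}$ units. He asked whether two hidden layers with $O(\sqrt N)$ units suffice for binary vectors and for random vectors. This paper replaces $N/d$ by the separation cost of the function at hand and determines the additional cost asymptotically.

We use Baum's model. A *multilayer perceptron* has $d$ real inputs, one or more hidden layers of linear threshold units, and $e$ threshold output units. Each unit reads only the preceding layer, through arbitrary real weights. The *size* of the net is its number of hidden units. For a finite set $S\subset\mathbb R^d$ and a function $F:S\to\{\pm1\}^e$, let $U(F)$ be the least size of a net, of any depth, that realizes $F$. A *dichotomy* is the case $e=1$.

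A family of threshold units on $\mathbb R^d$ *separates* $F$ if any two points with different values of $F$ are distinguished by one of the units. Let $\sigma(F)$ be the least size of such a family. A set is in *general position* if any $d+1$ or fewer of its points are affinely independent.

Logarithms are to base 2. Asymptotic statements refer to $N\to\infty$, and we put

$$
\ell=\lceil\log N\rceil,\qquad \beta=\tfrac12\log(N/e),\qquad M=\sqrt{Ne/\beta}.
$$

Whenever $M$ appears we assume

$$
\log(N/e)/\log\log N\to\infty. \tag{1}
$$

This allows, for example, any $e\le N^{0.99}$.

Our main result, Theorem 1, is that every function on every set of $N$ points satisfies

$$
\sigma(F)\ \le\ U(F)\ \le\ \sigma(F)+(2+o(1))M,\qquad 2M=\sqrt{\frac{8Ne}{\log(N/e)}}. \tag{2}
$$

Kowalczyk (1997) refined the capacity estimates for points in general position, and Bubeck *et al.* (2020) carried Baum's construction over to ReLU units. The work closest to (2) concerns special input sets. Vershynin (2020) treated points at mutual distance at least $\delta$ on the sphere. Rajput *et al.* (2021) improved his result to $O(\delta^{-1}\log^2N+\sqrt N\log^2N)$ threshold units, using a deep net. Melkman *et al.* (2020) showed how to compute the index of any one of $N$ binary vectors with $d+3\lceil\sqrt N\rceil$ hidden units. Baldi and Vershynin (2019) estimated, up to a constant factor, the logarithm of the number of functions a layered net computes.

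For the full cube, where $N=2^d$, two hidden layers of size $O(\sqrt N)$ suffice (Siu *et al.*, 1991). Building on Nechiporuk (1964), Lupanov (1973) obtained the asymptotic value $2\sqrt{N/\log N}$ for threshold circuits on the full cube when connections may skip layers. His constant differs from ours because that model is more permissive. In contrast to these results, (2) assumes nothing about $S$, and its additive term does not depend on the dimension.

Two ingredients of our constructions are borrowed. One is to cut the data into slabs and let the slab select the thresholds of the next layer. This is the telescoping method of Minnick (1961), used by Siu *et al.* and Melkman *et al.*; related constructions for other activations appear in Huang (2003) and Yun *et al.* (2019). The other is to store logarithmically many bits per weight by encoding labels in one-to-one assignments. This comes from Nechiporuk and Lupanov; see also Maass (1994). To reach the optimal constant on an unstructured set, we hash the points into small cells using only the first layer, and then match the cells to second layer units that carry random sign patterns.

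Section 2 states the main theorem and treats points in general position. Section 3 proves that (2) is sharp. Section 4 gives the principal construction. Section 5 applies it to binary vectors, which completes the proof of the main theorem, and to separated and random vectors.

We count units and place no limit on the precision of the weights. We also use more hidden layers than Baum does. Some increase is unavoidable, since one hidden layer needs $\Omega(N/\log^2N)$ units on the full cube (Baum, 1988, Corollary 2). His bound remains the smaller one for a single dichotomy in general position when $d\gg\sqrt{N\log N}$.

## 2. IMPLEMENTING FUNCTIONS ON ARBITRARY SETS

**LEMMA 1.** (a) *Every net realizing $F$ has at least $\sigma(F)$ units in its first hidden layer.*

(b) *On $N$ points in general position in $\mathbb R^d$, every $F$ has $\sigma(F)\le\lceil N/d\rceil+\lceil\log d\rceil$.*

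(c) *Some dichotomy of some such set has $\sigma(F)\ge (N-1)/d$.*

*Proof.* Points with the same first layer image receive the same output, which gives (a). Boland and Urrutia (1995) proved that the number of hyperplanes in (b) suffices to separate all pairs of points. For (c), label the points $(t,t^2,\dots,t^d)$, $t=1,\dots,N$, alternately. A hyperplane separates at most $d$ consecutive pairs. Parts (a) and (c) are the argument of Baum's Lemma 1. Q.E.D.

**THEOREM 1.** *Let $S$ be any set of $N$ points in any dimension. Every $F:S\to\{\pm1\}^e$ is realized by a net with three hidden layers, of which the first has $\sigma(F)$ units and the other two have at most $(1+o(1))M$ units each. The $o(1)$ term is $O(\sqrt{\log\log N/\log(N/e)})$, uniformly in $d$, $S$ and $F$.*

*Proof.* Take a smallest separating family as the first layer. It maps $S$ onto a set of at most $N$ binary vectors, on which $F$ induces a well-defined function. Theorem 3, proved in Section 5, realizes this function with two further hidden layers of the stated sizes. Q.E.D.

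We next set up the tools for the constructions. Write $[Q]$ for 1 if the statement $Q$ holds and 0 otherwise. Hidden units will take the values 0 and 1, which is equivalent to using $\pm1$.

Given a first layer, let $V$ be the space of real functions on $S$ spanned by its units and the constants. For $v\in V$, the function $[v\ge0]$ is a second layer unit. So is $[v>0]$, because $S$ is finite. Hence $[v=0]$ is the difference of two second layer units.

Given $E\subseteq S$ and an integer $q\ge1$, order $S$ along a direction in which its points have distinct projections. At most $|E|/q$ parallel hyperplanes cut $S$ into slabs containing at most $q$ points of $E$ each. We call these slabs *rows*. Once the hyperplanes are in the first layer, every function that is constant on each row belongs to $V$.

**LEMMA 2.** *Suppose the first layer separates $F$ and cuts $S$ into rows, each containing at most $q$ points of a set $E$. Let $f$ be a coordinate of $F$. There is a linear combination $\psi$ of $4q$ second layer units such that $f\psi\ge0$ on $S$ and $f\psi\ge1$ on $E$.*

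*Proof.* Let $h_1,h_2,\dots$ be the first layer units, and put $v=\sum_i2^ih_i$. Points with the same value of $v$ have the same value of $f$. For $1\le j\le q$, define $a_j^+\in V$ on each row to be the value of $v$ at the $j$th positive point of $E$ in that row, or $-1$ if there is no such point. Define $a_j^-$ from the negative points in the same way. Set

$$
\psi=\sum_{j=1}^q\bigl([v=a_j^+]-[v=a_j^-]\bigr).
$$

At any point $x$, every nonzero term has the sign of $f(x)$. At a point of $E$, some term is nonzero. Q.E.D.

**PROPOSITION 1.** *Every $F:S\to\{\pm1\}^e$ on $N$ points is realized by two hidden layers with at most $\sigma(F)+4\sqrt{Ne}+4e$ units in all.*

*Proof.* Apply Lemma 2 to each coordinate of $F$, with $E=S$ and $q=\lceil\frac12\sqrt{N/e}\rceil$, and output the sign of $\psi$. The size is at most $\sigma(F)+N/q+4eq$. Q.E.D.

Combining this with Lemma 1 gives the following.

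**COROLLARY 1.** *If $e=o(N/d^2)$, every function from $N$ points in general position in $\mathbb R^d$ to $\{\pm1\}^e$ is realized by two hidden layers with $(1+o(1))N/d$ units. For some sets this is asymptotically necessary even when $e=1$.*

Thus the number of units Baum spends on one dichotomy serves for $o(N/d^2)$ of them. His one-hidden-layer construction for $e$ outputs uses $\lfloor4N/d\rfloor\lceil e/\lfloor\log(N/d)\rfloor\rceil$ units.

## 3. LOWER BOUNDS

We first carry out Baum's counting argument with attention to the constant. We use Cover's (1965) bound that a threshold unit with $k$ inputs realizes at most $2\sum_{i\le k}\binom{N-1}{i}$ dichotomies of any set of at most $N$ points.

**PROPOSITION 2.** *Fix $0<\varepsilon<2$ and let $d=o(M)$. On every set of $N$ points in $\mathbb R^d$, all but a fraction $2^{-\Omega(Ne)}$ of the functions into $\{\pm1\}^e$ have $U(F)>(2-\varepsilon)M$.*

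*Proof.* For $0<t\le1$ we have $\sum_{i\le k}\binom{N-1}{i}\le t^{-k}(1+t)^N$. Take $t=M/N$. Once the preceding layers are fixed, the logarithm of the number of behaviors on $S$ of a unit with $k$ inputs is then at most $k\log(N/M)+2M$.

Consider a net of size $U\le(2-\varepsilon)M$. A connection between hidden units joins an odd layer to an even layer, so there are at most $U^2/4$ such connections. There are at most $(d+e)U$ other connections, and at most $2^{2M}$ possible sequences of layer widths. The logarithm of the number of functions realized by all these nets is therefore at most

$$
2M+\Bigl((1-\varepsilon/2)^2M^2+2M(d+e)\Bigr)\log(N/M)+2M(2M+e).
$$

Here $\log(N/M)=\beta+\frac12\log\beta$, $\beta\to\infty$, $d+e=o(M)$ and $M^2\beta=Ne$. The expression is thus $((1-\varepsilon/2)^2+o(1))Ne$, whereas there are $2^{Ne}$ functions. Q.E.D.

On every such set, (2) therefore determines $U(F)$ within a factor $2+o(1)$ for almost all $F$. The factor is $1+o(1)$ if $\sigma(F)/M$ tends to zero or to infinity. One might hope to replace the sum in (2) by a maximum, by making the separating units do double duty. In general this is impossible.

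**PROPOSITION 3.** *Let $s$ be an integer with $\ell\le s\le N-1$. The maximum of $U(F)$, over all $N$-point sets and all $F$ into $\{\pm1\}^e$ with $\sigma(F)\le s$, is $(1+o(1))(s+2M)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound we may pass to a subsequence on which $s/M$ has a limit in $[0,\infty]$. If the limit is 0, apply Proposition 2 to $N$ vertices of the $\ell$-dimensional cube. If it is $\infty$, take collinear points along which the label changes exactly $s$ times.

Suppose the limit is finite and positive. Put $s'=s-3\lceil N^{1/3}\rceil$ and $k=\lceil\sqrt{N/M}\rceil$. In $\mathbb R^3$, choose $k$ generic *centers* on each of the planes $H_j=\{x_3=-j\}$, $1\le j\le s'$. Four centers are then coplanar only if they lie in one $H_j$, in which case they span it. Replace each center $p$ by the pair $p\pm(0,0,\tau)$, with $\tau>0$ small. This uses $2ks'=o(N)$ points. Take the remaining points to form a subset $S_0$ of the grid $\{1,\dots,\lceil N^{1/3}\rceil\}^3$.

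Label each paired point by $\pm(1,\dots,1)$ according to the parity of the number of planes $H_j$ above it. On $S_0$, use Proposition 2 to choose labels requiring $(2-o(1))M$ units. The planes $H_j$, the plane $x_3=0$, and the planes between the layers of the grid separate $F$. Hence $\sigma(F)\le s$.

For sufficiently small $\tau$, any plane that splits four of the pairs misses the convex hull of $S_0$ and splits pairs from only one $H_j$. Otherwise, letting $\tau\to0$, a subsequence of offending planes would converge to a plane through four centers. That plane would be some $H_j$, and yet it would meet the convex hull of $S_0$ or a center on another of the planes.

Now take a net of size $U\le s+2M$ realizing $F$; if there is none, we are done. Call a first layer unit *special* if it splits at least four pairs. Every pair must be split by some first layer unit. If $t$ of the planes $H_j$ have no special unit, then $tk\le3U$, so $t=o(M)$. There are thus at least $s-o(M)$ special units. They are constant on $S_0$, so deleting them and adjusting thresholds leaves a net realizing $F$ on $S_0$. It follows that $U\ge s+(2-o(1))M$. Q.E.D.

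## 4. FUNCTIONS OF WELL SPREAD VECTORS

The *spread* of a finite set is its diameter divided by its least interpoint distance. It is taken to be 1 for a set with fewer than two points. The next theorem allows the widths of the two hidden layers to be traded against each other through a parameter $m$.

**THEOREM 2.** *Let $m\ge1$ and $\lambda=\log(N/m)$, with $\lambda/\log\ell\to\infty$. Let $S\subset\mathbb R^d$ have at most $N$ points, and let $P\subseteq S$ have spread at most $\Delta$ and satisfy $|S\setminus P|\le N/\ell^2$. Every $F:S\to\{\pm1\}^e$ is realized by two hidden layers of widths*

$$
G_1\le\sigma(F)+O(\Delta\ell^{25})+(1+o(1))m,\qquad G_2\le(1+o(1))\frac{Ne}{m\lambda}.
$$

*The $o(1)$ terms are $O(\sqrt{\log\ell/\lambda})$, and all implied constants are absolute. If $P=S$, the term $\sigma(F)$ may be omitted.*

*Proof.* We cut $S$ into about $m$ rows and hash each row into cells of about $\lambda$ points. In every row, each of the main second layer units will supply the labels of one whole cell. The few points on which this fails are corrected by Lemma 2.

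Take $N$ large. Let $A=2^b$ be the largest power of two not exceeding $N/(m\ell^5)$, and put

$$
L=\Bigl\lceil\frac N{mA}\Bigr\rceil,\quad n=AL,\quad \gamma=\sqrt{\frac{12\ln\ell}{b}},\quad T=\Bigl\lceil\frac{(1+\gamma)L}{b}\Bigr\rceil,\quad K=AT.
$$

Then $b=\lambda-O(\log\ell)$, $b\le\ell$ and $\gamma\to0$. The number $A$ eventually exceeds every fixed power of $\ell$, and

$$
\ell^5\le L\le2\ell^5,\qquad \frac Nm\le n\le(1+\ell^{-5})\frac Nm,\qquad T\ge\ell^4. \tag{3}
$$

Begin the first layer with a smallest separating family and at most $m$ units that cut $S$ into rows of at most $n$ points.

*Step 1: Hash functions in $V$.* Scale and translate so that the points of $P$ have mutual distances at least 1 and norms at most $\Delta$. Put $\eta=\ell^{-8}$ and $D=\lceil\Delta\ell^9\rceil$. For a standard Gaussian vector $w\in\mathbb R^d$, let $J(x)$ be $\lfloor w\cdot x/\eta\rfloor$ truncated to the interval $[-D,D]$.

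If distinct $x,x'\in P$ have $J(x)=J(x')$, then either $|w\cdot(x-x')|<\eta$, or one of $|w\cdot x|$, $|w\cdot x'|$ exceeds $\Delta\ell$. Thus

$$
\Pr(J(x)=J(x'))\le\eta\sqrt{2/\pi}+4\exp(-\ell^2/2)\le\eta. \tag{4}
$$

A *hash* into a finite set of numbers is a function $\Gamma\circ J$, where the values $\Gamma(-D),\dots,\Gamma(D)$ are chosen independently and uniformly from that set. It belongs to $V$ once we add the $2D$ units $[w\cdot x\ge t\eta]$, $-D<t\le D$, to the first layer. We shall use $b+1+\ell^{16}$ independent hashes, each with its own $w$ and $\Gamma$. They cost $O(\Delta\ell^{25})$ units in all.

*Step 2: Cells.* Let $a(x)\in\{0,\dots,A-1\}$ have $b$ independent hashes into $\{0,1\}$ as its binary digits. Let $g$ be a further hash into $\{0,\dots,T-1\}$. Then $a$, $g$ and

$$
\kappa=Ta+g
$$

belong to $V$, and $\kappa$ takes values in $\{0,\dots,K-1\}$ throughout $S$. A *bin* consists of the points of $P$ in one row with a given value of $a$. A *cell* consists of those with a given value of $\kappa$. We discard a few points so that no cell retains more than $b$.

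Consider a row with $n'\le n$ points of $P$, and let $X_0,\dots,X_{A-1}$ be its bin sizes. By (4), two distinct points of this row lie in the same bin with probability at most $((1+\eta)/2)^b\le(1+2\eta\ell)/A$. Hence

$$
\mathbb E\sum_i(X_i-n'/A)^2=\mathbb E\sum_iX_i^2-\frac{n'^2}{A}\le n+2\eta\ell nL\le2n.
$$

Discard the excess over $L$ points from each bin, without reference to $g$. Since $n'/A\le L$, the Cauchy–Schwarz inequality bounds the expected loss in this row by $\sqrt{2nA}\le n/\ell^2$.

Next write $g=\Gamma\circ J$, and discard every remaining point that shares its value of $J$ with another remaining point of its bin. A given point is lost with probability at most $\eta L\le\ell^{-2}$.

Conditionally on $a$ and $J$, the survivors in a bin have independent uniform values of $g$. Discard all points in cells with more than $b$ survivors. Since $L/T\le b/(1+\gamma)$ and $\gamma\le 1$, the Chernoff bound shows that a given survivor is lost with probability at most

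$$
\Pr(\mathrm{Bin}(L,1/T)\ge b)\le\exp(-\gamma^2b/6)=\ell^{-2}.
$$

There are at most $\lceil N/n\rceil$ rows, so the total expected loss is $O(N/\ell^2)$. Fix an outcome whose loss is at most the expectation. Let $E_0$ consist of the discarded points together with $S\setminus P$. Then

$$
|E_0|=O(N/\ell^2). \tag{5}
$$

Outside $E_0$, each row is divided into $K$ cells, possibly empty, of at most $b$ points each.

*Step 3: Nearly independent signs.* Take $r=\ell^{16}$ hashes $\chi_1,\dots,\chi_r$ into $\{\pm1\}$. For distinct $x,x'\in P$, the mean of $\chi_i(x)\chi_i(x')$ lies in $[0,\eta]$ by (4). By Hoeffding's inequality, the average over $i$ differs from this mean by more than $\ell^{-7}$ with probability at most $2\exp(-\ell^2/2)$. There are at most $4^\ell$ pairs, so we can fix the hashes to satisfy

$$
\Bigl|\frac1r\sum_i\chi_i(x)\chi_i(x')\Bigr|\le2\ell^{-7}\qquad\text{for all distinct }x,x'\in P. \tag{6}
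$$

In particular, the hash units distinguish all points of $P$. If $P=S$, the separating family is therefore unnecessary.

Let $z=r^{-1/2}\sum_i\xi_i\chi_i$, where the $\xi_i$ are independent standard Gaussians. This is a random element of $V$. Its values at any $k\le2b$ points of $P$ form a centered Gaussian vector with unit variances. By (6), the eigenvalues of its covariance matrix lie in $[1-\tau,1+\tau]$, where $\tau=4\ell^{-6}$. Its density at $u\in\mathbb R^k$ thus lies between

$$
(2\pi(1+\tau))^{-k/2}\exp\Bigl(-\frac{|u|^2}{2(1-\tau)}\Bigr)\quad\text{and}\quad(2\pi(1-\tau))^{-k/2}\exp\Bigl(-\frac{|u|^2}{2(1+\tau)}\Bigr).
$$

Integrating over an orthant, and using $k\tau=O(\ell^{-5})$, we find that each sign pattern on these points has probability between $(1-\ell^{-4})2^{-k}$ and $(1+\ell^{-4})2^{-k}$.

*Step 4: Matching patterns to cells.* Fix a coordinate $f$ of $F$, and take independent copies $z_1,\dots,z_K$ of $z$. Say that $z_j$ *fits* a cell if its sign equals $f$ at all retained points of the cell.

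Apply Lemma 3 of Appendix A to the cells of one row, with $\rho=\ell^{-4}$. Its hypotheses hold by Step 3 and because $K/2^b=T\ge\ell^4$. With probability at least $1-\exp(-2A)$, all but at most $4K/\ell^2$ cells of the row can be matched to distinct functions $z_j$ that fit them. Since $N\exp(-2A)<1$, one choice of $z_1,\dots,z_K$ works for all rows. Fix such a choice, and complete the matching in row $i$ arbitrarily to a bijection

$$
\pi_i:\{1,\dots,K\}\to\{0,\dots,K-1\},
$$

where cells are numbered by their value of $\kappa$.

*Step 5: One unit per cell.* Let $\theta_j\in V$ take the value $\pi_i(j)$ on row $i$. Choose $\varepsilon>0$ so that $|\varepsilon z_j|<1$ on $S$ for all $j$, and form the second layer units

$$
u_j=[\kappa-\theta_j+\varepsilon z_j\ge0],\qquad 1\le j\le K.
$$

For $x$ in row $i$, let $j(x)=\pi_i^{-1}(\kappa(x))$. Because $\pi_i$ is a bijection, exactly $\kappa(x)$ indices $j$ have $\theta_j(x)<\kappa(x)$. Those units are on. The units with $\theta_j(x)>\kappa(x)$ are off. The one remaining unit has index $j(x)$, so

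$$
\sum_ju_j(x)=\kappa(x)+[z_{j(x)}(x)\ge0].
$$

The term $\kappa(x)$ can be cancelled by only $A+T-2$ further second layer units:

$$
y:=\sum_{j=1}^Ku_j-T\sum_{t=1}^{A-1}[a\ge t]-\sum_{t=1}^{T-1}[g\ge t],\qquad y(x)=[z_{j(x)}(x)\ge0]. \tag{7}
$$

Thus $2y-1$ takes values in $\{\pm1\}$ throughout $S$. It equals $f$ outside $E_0\cup E_f$, where $E_f$ is the union of the cells left unmatched in Step 4. Each row contains at most $4bK/\ell^2=O(n/\ell^2)$ points of $E_f$.

*Step 6: Correction and count.* Apply Lemma 2 to $E_f$ with the existing rows. This gives a function $\psi_1$, at a cost of $O(n/\ell^2)$ second layer units.

For $E_0$, add a second system of rows, each containing at most $\lceil n/\ell^{3/2}\rceil$ points of $E_0$. By (3) and (5), this takes $O(m/\sqrt\ell)$ first layer units. All outputs share these units, since $E_0$ does not depend on $f$. Lemma 2 gives a function $\psi_0$, at a cost of $O(n/\ell^{3/2})$ second layer units. Now

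$$
f\cdot(2y-1+2\psi_0+2\psi_1)\ge1\qquad\text{on }S,
$$

so one output unit computes $f$.

The first layer has the claimed width. For each of the $e$ outputs, the number of second layer units is at most

$$
K+A+T+O(n/\ell^{3/2})\le(1+\gamma)\frac nb+O(n/\ell^{3/2})=\Bigl(1+O\bigl(\sqrt{\log\ell/\lambda}\bigr)\Bigr)\frac N{m\lambda}.
$$

Q.E.D.

We shall use Theorem 2 with $m=M$. Then $\lambda=\beta+\frac12\log\beta\ge\beta$, the condition on $\lambda$ follows from (1), and

$$
G_1\le\sigma(F)+O(\Delta\ell^{25})+(1+o(1))M,\qquad G_2\le(1+o(1))M. \tag{8}
$$

As before, $\sigma(F)$ is omitted when $P=S$.

## 5. BINARY, SEPARATED AND RANDOM VECTORS

A set of binary vectors of small affine dimension has a projection of small spread, so (8) applies to it. If the affine dimension is large, there are hyperplanes that contain many independent points of the set and no others. We remove such points with thin slices, as in Baum's proof of his Theorem 1.

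**THEOREM 3.** *Let $S\subseteq\{\pm1\}^d$ have at most $N$ points, with $d$ arbitrary. Every $F:S\to\{\pm1\}^e$ is realized by two hidden layers of at most $(1+o(1))M$ units each. The $o(1)$ term is $O(\sqrt{\log\ell/\beta})$, uniformly in $d$, $S$ and $F$.*

*Proof.* Sets with fewer than two points are trivial. If a set of binary vectors has affine dimension $r\ge1$, projection onto some $r$ coordinates is injective on it. The image lies in $\{\pm1\}^r$ and has spread at most $\sqrt r$. The projection can be absorbed into the input weights. By (8), the set is then handled with

$$
G_1\le O(\sqrt r\,\ell^{25})+(1+o(1))M,\qquad G_2\le(1+o(1))M. \tag{9}
$$

If $e\ge\ell^{52}$, then $\sqrt r\,\ell^{25}\le\sqrt N\ell^{25}\le M/\sqrt\ell$, and we are done. Assume therefore that $e<\ell^{52}$.

Put $S_1=S$. Suppose $S_t$ has an affine basis $B\subseteq S_t$ of size $k\ge N^{4/5}$. Each point of $S_t\setminus B$ is a unique affine combination of $B$, with at least two nonzero coefficients. For each such point, join two basis points that have nonzero coefficients by an edge. The resulting graph on $B$ has at most $N-k$ edges. By Turán's theorem it has an independent set $I_t$ with

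$$
|I_t|\ge\frac{k^2}{2(N-k)+k}\ge\tfrac12N^{3/5}.
$$

By uniqueness of the affine combinations, no point of $S_{t+1}:=S_t\setminus I_t$ lies in the affine hull of $I_t$. A generic affine function $h_t$ vanishing on $I_t$ is therefore nonzero at every point of $S_{t+1}$.

Since $I_t$ is affinely independent, each coordinate $f$ of $F$ agrees on $I_t$ with an affine function $p_{t,f}$. Put

$$
\varphi_{t,f}=[h_t=0\text{ and }p_{t,f}\ge0]-[h_t=0\text{ and }p_{t,f}<0].
$$

This function equals $f$ on $I_t$, vanishes on $S_{t+1}$, and has absolute value at most 1 everywhere. Its two terms are second layer units over the first layer units $[h_t\ge0]$, $[h_t\le0]$ and $[p_{t,f}\ge0]$.

The process stops after $R\le2N^{2/5}$ rounds, having used $O(eN^{2/5})$ units. The remaining set $S_{R+1}$ has affine dimension less than $N^{4/5}$, and we realize $F$ on it by (9). Let $\Psi_f$ be the total input, including the bias, to the output unit for $f$ in that net. Rescale it by a positive factor so that $|\Psi_f|<1$ on all of $S$. Our output unit for $f$ thresholds

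$$
\sum_{t=1}^R2^{R-t}\varphi_{t,f}+\Psi_f
$$

at zero. On $I_t$ the earlier terms vanish, and the $t$th term outweighs all later terms together with $\Psi_f$. On $S_{R+1}$ only $\Psi_f$ remains. The output is therefore correct on $S$. The slices and the hash units add $O(N^{2/5}\ell^{52})$ to the widths, which is within the stated error. Q.E.D.

This also completes the proof of Theorem 1. By Proposition 2, applied to a subcube of dimension $\ell$, Theorem 3 is asymptotically optimal in every dimension $d\ge\ell$. In particular, the worst dichotomy of $N$ binary vectors requires

$$
(1+o(1))\sqrt{8N/\log N}
$$

hidden units, whether two hidden layers or arbitrarily many are allowed.

**COROLLARY 2.** *Let $S$ consist of $N$ points on the unit sphere at mutual distance at least $\delta$. Every $F:S\to\{\pm1\}^e$ is realized by three hidden layers with $O(\delta^{-1}\log N)+(2+o(1))M$ units. It is also realized by two hidden layers with $O(\delta^{-1}\log^{25}N)+(2+o(1))M$ units.*

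*Proof.* A random hyperplane through the origin splits a given pair with probability at least $\delta/\pi$. A union bound gives $\sigma(F)\le\lceil2\pi\delta^{-1}\ln N\rceil$, and Theorem 1 yields the first claim. The second is (8) with $P=S$ and $\Delta=2/\delta$. Q.E.D.

For $e=1$, the first bound improves both terms in the unit count of Rajput *et al.* (2021).

**COROLLARY 3.** *Fix $d\ge4$, and draw $N$ points independently from a fixed bounded density on a bounded region of $\mathbb R^d$. With probability tending to one, every function from these points to $\{\pm1\}^e$ is realized by two hidden layers with $(2+o(1))M$ units. Almost all functions require $(2-o(1))M$ units at any depth.*

*Proof.* Put $\delta=N^{-2/5}$. The expected number of pairs at distance at most $\delta$ is $O(N^2\delta^d)=O(N^{2/5})$. With probability tending to one there are at most $\ell N^{2/5}$ such pairs. Deleting their points leaves a set $P$ of spread $O(N^{2/5})$. A grid of mesh $\delta/\sqrt d$, together with one hyperplane for each close pair, separates all the points. Hence $\sigma(F)=O(\ell N^{2/5})$ for every $F$. Now apply (8) and Proposition 2. Q.E.D.

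Some restriction on the dimension is necessary. Har-Peled and Jones (2017) proved that, with high probability, $\Omega(N^{2/3}\log\log N/\log N)$ lines are needed to separate all pairs among $N$ uniform points in the square. The $\ell$ binary digits of a point's index define dichotomies that together distinguish all the points. One of these dichotomies therefore has $\sigma(F)=\Omega(N^{2/3}/\log^2N)$.

## 6. SUMMARY

Baum's bound of $N/d$ units pays for the worst separation cost of a set in general position. We have shown that an arbitrary function on an arbitrary set can be realized at its own separation cost, plus $(1+o(1))\sqrt{8Ne/\log(N/e)}$ units. As a bound in terms of $N$, $e$ and the separation cost, this is asymptotically exact in the range of Proposition 3, and three hidden layers attain it. Two hidden layers attain the optimal size for binary vectors, for sufficiently separated vectors, and for random vectors in fixed dimension at least four.

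For an arbitrary set and only two hidden layers, Proposition 1 gives an additive term of $O(\sqrt{Ne})$. We do not know whether this can always be reduced to $(2+o(1))M$.

## APPENDIX A

Here we prove the matching lemma used in Step 4 of Theorem 2.

**LEMMA 3.** *Let $0<\rho\le1/10$ and $K\ge2^b/\rho$. Let $C_1,\dots,C_K$ be disjoint sets, possibly empty, of at most $b$ points each, and let $f$ be a $\pm1$-valued function on their union. Let $\zeta$ be a random $\pm1$-valued function on this union such that, on any $k\le2b$ points, every sign pattern has probability between $(1-\rho)2^{-k}$ and $(1+\rho)2^{-k}$.*

*Take independent copies $\zeta_1,\dots,\zeta_K$ of $\zeta$, and join $c$ to $j$ if $\zeta_j=f$ on $C_c$. With probability at least $1-\exp(-2\rho K)$, this bipartite graph has a matching of size at least $(1-4\sqrt\rho)K$.*

*Proof.* Let $p_c$ be the probability that $\zeta=f$ on $C_c$. Then $p_c\ge2^{-b-1}$, so $1/(Kp_c)\le2\rho$. Give every edge at $c$ the weight $1/(Kp_c)$. Let $X_c$ and $Y_j$ be the total weights at the vertices $c$ and $j$. Each has mean 1.

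Since the $\zeta_j$ are independent, $\operatorname{Var}X_c\le1/(Kp_c)\le2\rho$. For $c\ne c'$, the sets $C_c$ and $C_{c'}$ are disjoint. The probability that $\zeta=f$ on both is therefore at most

$$
\frac{1+\rho}{(1-\rho)^2}\,p_cp_{c'}\le(1+4\rho)p_cp_{c'}.
$$

It follows that

$$
\mathbb EY_j^2\le\sum_c\frac1{K^2p_c}+1+4\rho\le1+6\rho.
$$

Write $t_+=\max(t,0)$. Each of the $2K$ vertex weights $Z$ has mean 1 and variance at most $6\rho$, so

$$
\mathbb E(Z-1)_+=\tfrac12\mathbb E|Z-1|\le\tfrac12\sqrt{6\rho}.
$$

Let $\nu$ be the size of a maximum matching. By König's theorem there is a vertex cover of size $\nu$. The total edge weight is at most the sum of the vertex weights over this cover, so

$$
\sum_cX_c\le\nu+\sum_c(X_c-1)_++\sum_j(Y_j-1)_+.
$$

Taking expectations gives $\mathbb E\nu\ge(1-\sqrt{6\rho})K$.

Changing one $\zeta_j$ changes $\nu$ by at most 1. The bounded differences inequality (McDiarmid, 1989) therefore gives $\Pr(\nu\le\mathbb E\nu-t)\le\exp(-2t^2/K)$. Take $t=\sqrt\rho\,K$ and use $\sqrt6+1<4$. Q.E.D.
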